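\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{ass}{Assumption}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ADTE}{\mathrm{ADTE}}
\newcommand{\bc}{\mathrm{bc}}
\newcommand{\bR}{\mathbf{R}}

\title{Dynamic Regression Discontinuity:\\ A Short Proof by Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I give a short proof of Ruggieri's theorem that continuity, no anticipation, and common trends at the cutoff identify average direct treatment effects in dynamic regression discontinuity designs. Once the estimand is rewritten with one inverse probability weight, the theorem becomes a chain of three equalities, one for each assumption. The argument needs no intermediate proposition, treats instantaneous and cumulative effects together, and shows exactly how much of common trends is necessary. I also give a self-contained proof that the bias-corrected estimator is asymptotically normal, for all polynomial orders and bandwidth sequences allowed in the original paper.
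\end{abstract}

\section{Introduction}

In many regression discontinuity designs (RDDs), the same unit faces a threshold rule more than once. A comparison at the first cutoff then mixes the effect of the first treatment with the effects of later ones. \citet{ruggieri} shows how to separate them using two restrictions from the difference-in-differences literature. The main result of that paper, its Proposition~6, states that the direct effect at any horizon is the discontinuity in the initial outcome plus the discontinuity in outcome growth among units that receive no further treatment.

In this paper, I prove that result under the original assumptions by a shorter route. The original proof identifies the level and the growth separately, through three linked propositions. I combine the two into a single weighted outcome. Continuity carries its mean to the cutoff, no anticipation replaces the realized treatment path with the target path, and common trends removes the weight. Each assumption is used once.

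I also simplify the proof of the paper's inference result, its Proposition~7, in the general form given in its Theorem~B.2(D). The original derivation passes through two four-part theorems and draws on \citet{cct} for the bias expansions, the variance bound, and the normal limit. I obtain what is needed from elementary bounds on regression weights and one exact identity. The only result cited in the proof is the Berry--Esseen inequality. The two proofs can be read independently.

This paper draws on three strands of work. The first concerns dynamic RDDs \citep{cfr,hsushen,ruggieri}. The model, the estimator, and both propositions below are due to \citet{ruggieri}, whose proofs are the only earlier ones I know. The second concerns identification under parallel trends. My weight, once centered, is up to scale the one in \citet{abadie}. Related formulas without a cutoff appear in \citet{renson} for sustained interventions, and in \citet{huber} and \citet{deng} for controlled direct effects. The third treats local polynomial estimators as weighted sums of outcomes \citep{tsybakov,ccf,noackrothe}.

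Section~\ref{sec:background} explains the idea with two periods. Section~\ref{sec:ident} states the identification result and compares proofs. Section~\ref{sec:inference} turns to inference, and Section~\ref{sec:conclusion} concludes. The proofs follow the conclusion.

\section{Background}\label{sec:background}

Consider school districts that narrowly pass a spending referendum in period 1. Some pass another in period 2. The goal is to recover the mean period-2 outcome that would have prevailed had none done so. \citet{cfr} address this problem by restricting how effects vary across units and over time. \citet{hsushen} allow heterogeneous effects and assume selection on observables in later rounds. \citet{ruggieri} assumes that later treatment is unrelated to how outcomes would have grown without it.

Suppose that half of these districts pass a second measure. Give each of them the score $Y_1$, and give every other district the score $Y_1+2(Y_2-Y_1)$. No score uses an outcome recorded after a second treatment. Absent anticipation, the mean score is therefore unaffected by the second round. The factor of two lets the growth of one half stand in for the missing growth of the other, which common trends justifies. The mean score is thus the desired counterfactual. Both scores have the form
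\[
(1-w)Y_1+wY_2,
\]
where $w$ has mean one and vanishes for districts treated again. The general proof uses only these two properties of the weight and the fact that it is a function of the treatment path.

\section{A Multi-Period Regression Discontinuity Design}\label{sec:ident}

\subsection{Model Setup}

In each period $t\in\{1,\dots,\bar t\}$, a unit receives a binary treatment $D_t$ and then realizes an outcome $Y_t$. The first treatment is $D_1=\mathbb{I}[R_1\ge c]$, where $R_1$ is the running variable and $c$ is the cutoff. As in \citet{robins}, potential outcomes $Y_t(a)$ are indexed by treatment paths $a\in\{0,1\}^{\bar t}$. Potential treatments $D_t(d_1,\dots,d_{t-1})$ may depend on all earlier treatments.

For $d\in\{0,1\}$, let $S^d$ be the path that a unit would follow from the initial state $d$:
\[
S^d_1\equiv d,\qquad S^d_t\equiv D_t(S^d_1,\dots,S^d_{t-1}).
\]
For a path $s$ beginning with $d$, the event $S^d=s$ is written $P(s)=1$ in \citet{ruggieri}. When $D_1=d$, the observed path is $S^d$ and the observed outcomes are $Y_t=Y_t(S^d)$.

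I write $\E_r$ and $\Prob_r$ for expectation and probability given $R_1=r$. As usual in an RDD, these refer to fixed, finite versions of the conditional quantities that obey the law of iterated expectations.

\subsection{Target Parameters}

Let $z^d\equiv(d,0,\dots,0)$ be the path with no treatment after period 1. The Average Direct Treatment Effect at horizon $\tau$ is
\[
\ADTE_{1,\tau}\equiv\E_c\left[Y_{1+\tau}(z^1)-Y_{1+\tau}(z^0)\right].
\]

\subsection{Identification of the ADTE}

The following are Assumptions 4--6 of \citet{ruggieri} in the present notation. Each applies to every period $t$, both values of $d$, and all paths $a,a',s$ that begin with $d$.

\begin{ass}[Continuity at the Cutoff]\label{ass:cont}
The functions $\Prob_r(S^d=s)$ and $\E_r[Y_t(a)\mid S^d=s]$ are continuous at $r=c$.
\end{ass}

\begin{ass}[Local No Anticipation]\label{ass:noant}
If $a$, $a'$, and $s$ agree through period $t$, then
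\[
\E_c[Y_t(a)\mid S^d=s]=\E_c[Y_t(a')\mid S^d=s].
\]
\end{ass}

\begin{ass}[Local Common Trends]\label{ass:ct}
The mean $\E_c[Y_t(z^d)-Y_1(z^d)\mid S^d=s]$ does not depend on $s$.
\end{ass}

\begin{prop}[Identification of the ADTE]\label{prop:ident}
Let $\tau\in\{0,\dots,\bar t-1\}$ and $t=1+\tau$. Under Assumptions \ref{ass:cont}--\ref{ass:ct}, if $\Prob_c(S^d_2=\dots=S^d_t=0)>0$ for both values of $d$, then
\begin{align*}
\ADTE_{1,\tau}={}&\lim_{r\downarrow c}\E_r[Y_1]+\lim_{r\downarrow c}\E_r[Y_t-Y_1\mid D_2=\dots=D_t=0]\\
-{}&\lim_{r\uparrow c}\E_r[Y_1]-\lim_{r\uparrow c}\E_r[Y_t-Y_1\mid D_2=\dots=D_t=0].
\end{align*}
\end{prop}

The positivity condition follows from the original one, $\Prob_c(S^d=z^d)>0$. When $\tau=0$, the conditions on later treatments are vacuous, the growth terms vanish, and Assumption~\ref{ass:ct} plays no role. The statement therefore contains Propositions 2, 3, 5, and 6 of \citet{ruggieri}.

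\subsection{Relation to \citet{ruggieri}}

The original proof has three stages. The first expands the standard RD estimand over continuation paths. The second uses that expansion to identify the period-1 counterfactual mean. The third splits the target into a level and a growth term, and evaluates the latter through a second expansion with renormalized path probabilities. Each assumption enters in two separate places.

Both proofs ultimately rest on iterated expectations. The saving here comes from absorbing the comparison group into a weight, so that the whole calculation takes place in one population, the units at the cutoff. Neither the level nor the growth term has to be identified on its own.

The shorter proof also shows what common trends contributes. Let $w^d$ be the indicator of $S^d_2=\dots=S^d_t=0$ divided by its probability at the cutoff. Assumption~\ref{ass:ct} enters only in the last equality of display \eqref{eq:chain} below. Without it, that display shows that the estimand equals
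\[
\ADTE_{1,\tau}+\gamma^1-\gamma^0,\qquad
\gamma^d\equiv\E_c\left[(w^d-1)\bigl(Y_t(z^d)-Y_1(z^d)\bigr)\right].
\]
Given the other hypotheses, the formula holds if and only if $\gamma^1=\gamma^0$. This is one restriction per horizon, whereas Assumption~\ref{ass:ct} imposes up to $2^{\bar t}-2$.

\subsection{Relation to \citet{renson}}

On one side of the cutoff, all units start on the target path and may later leave it. \citet{renson} study this structure without a running variable. They prove by induction that the counterfactual mean is a baseline mean plus a sum of one-period growth terms, and they propose weighting estimators for these terms. Their result allows time-varying covariates. It also changes the comparison group in each period and rules out anticipation unit by unit. Proposition~\ref{prop:ident} uses one long difference and restricts anticipation only in conditional mean.

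\section{Estimation and Statistical Inference}\label{sec:inference}

Fix a horizon $\tau\ge1$ and define
\[
R\equiv R_1,\quad X\equiv R-c,\quad Y\equiv Y_1,\quad
D\equiv\prod_{j=2}^{1+\tau}(1-D_j),\quad W\equiv(Y_{1+\tau}-Y_1)D.
\]
The data are $n$ independent draws of $(R,Y,W,D)$, and $\bR\equiv(R_i)_{i\le n}$ collects the sampled running variables. Fix integers $0\le\nu\le p<q$. The next two conditions are implied by Assumptions 8 and 9 of \citet{ruggieri} with smoothness order at least $q+1$.

\begin{ass}\label{ass:moments}
For some $\kappa_0>0$, the following hold on $(c-\kappa_0,c+\kappa_0)$.
\begin{enumerate}[(a)]
\item $R$ has a continuous density $f$ with a positive lower bound.
\item $Y$ and $W$ have bounded fourth moments given $R=r$.
\item The means of $Y$, $W$, and $D$ given $R=r$ have $q+1$ continuous derivatives on each side of $c$. The derivatives of orders $0,\dots,q+1$ have finite limits at $c$ from each side.
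\item The covariance matrix of $(Y,W,D)$ given $R=r$ has a finite, positive definite limit at $c$ from each side.
\end{enumerate}
\end{ass}

\begin{ass}\label{ass:kernel}
The kernel $k\ge0$ is bounded and vanishes outside an interval $[0,\kappa]$ with $\kappa>0$. On $(0,\kappa)$ it is continuous and strictly positive.
\end{ass}

For a variable $A$, let $\mu_{A+}$ and $\mu_{A-}$ be the right and left limits at $c$ of the $\nu$th derivative of $\E[A\mid R=r]$. The parameter is
\[
\theta\equiv\theta_+-\theta_-,\qquad \theta_\pm\equiv\mu_{Y\pm}+\eta_\pm,\qquad \eta_\pm\equiv\mu_{W\pm}/\mu_{D\pm}.
\]
For $\nu=0$, this is the estimand in Proposition~\ref{prop:ident}.

The estimator is built from two regressions on each side of the cutoff. Let $L_\pm A$ be $\nu!$ times the coefficient on $X^\nu$ in the regression of $A$ on $1,X,\dots,X^p$ with weights $k(|X_i|/h)$. Let $M_\pm A$ be the coefficient on $X^{p+1}$ in the regression on $1,X,\dots,X^q$ with weights $k(|X_i|/b)$. The bandwidths $h=h_n$ and $b=b_n$ are deterministic. The estimated bias and the corrected fit are given by
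\[
C_\pm\equiv(L_\pm X^{p+1})\,M_\pm,\qquad F_\pm\equiv L_\pm-C_\pm .
\]
In this notation, the estimator of \citet{ruggieri} is $\widehat\theta^{\bc}\equiv\widehat\theta_+-\widehat\theta_-$, where
\begin{equation}\label{eq:estimator}
\widehat\theta_\pm\equiv F_\pm Y+\frac{F_\pm W}{L_\pm D}+\frac{(L_\pm W)(C_\pm D)}{(L_\pm D)^2}.
\end{equation}
Its linearized version is $F_+U_+-F_-U_-$, with $U_\pm\equiv Y+(W-\eta_\pm D)/\mu_{D\pm}$. Let $V^{\bc}$ be the variance of this linearized version given $\bR$.

\begin{prop}[Asymptotic Distribution]\label{prop:clt}
Let Assumptions \ref{ass:moments} and \ref{ass:kernel} hold, with $\mu_{D\pm}\ne0$ and $\kappa\max\{h,b\}<\kappa_0$. If
\[
h\to0,\qquad n\min\{h^{1+2\nu},b\}\to\infty,\qquad n\min\{h,b\}^{2p+3}\max\{h^2,b^{2(q-p)}\}\to0,
\]
then $(\widehat\theta^{\bc}-\theta)/\sqrt{V^{\bc}}\stackrel{d}{\to}\mathcal N(0,1)$.
\end{prop}

This is Theorem~B.2(D) of \citet{ruggieri}, and $(\nu,p,q)=(0,1,2)$ gives Proposition~7 of that paper. As there, $b$ need not vanish, $h/b$ need not be bounded, and the statistic uses the true variance $V^{\bc}$.

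The proof combines known devices. The outcome $U_\pm$ appears in the original appendix, and $W-\eta D$ is the auxiliary outcome that \citet{noackrothe} use for ratios. \citet{ccf} view a bias-corrected fit as a single weighted sum. The weight bounds follow the approach of \citet[Section~1.6]{tsybakov}, and the argument locating the roots of an orthogonal polynomial is classical \citep[Section~3.3]{szego}. The main saving is in the variance. Since $F_\pm$ reproduces $X^\nu$ exactly, the Cauchy--Schwarz and triangle inequalities bound $V^{\bc}$ from below, and no covariance between the two regressions has to be computed.

\section{Conclusion}\label{sec:conclusion}

One weight reduces the identification of direct effects in a dynamic RDD to three equalities and yields the exact error when common trends fails. Bounds on regression weights then suffice for the limiting distribution of the estimator. I have not revisited the higher-order bias expansions, bandwidth formulas, or pre-trend tests of \citet{ruggieri}, none of which is needed for these two results.

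\section*{Proofs}

\subsection*{Proposition \ref{prop:ident}}

Fix $d$ and drop it from the notation. Let $G\equiv\mathbb{I}[S_2=\dots=S_t=0]$ and $w\equiv G/\E_c[G]$. On the side of the cutoff where $D_1=d$,
\[
m(r)\equiv\E_r[Y_1]+\E_r[Y_t-Y_1\mid D_2=\dots=D_t=0]
=\E_r[Y_1(S)]+\frac{\E_r\left[G\,(Y_t(S)-Y_1(S))\right]}{\E_r[G]}.
\]
As $r\to c$ from that side,
\begin{equation}\label{eq:chain}
\begin{aligned}
\lim m(r)&=\E_c\left[(1-w)Y_1(S)+wY_t(S)\right]\\
&=\E_c\left[(1-w)Y_1(z)+wY_t(z)\right]\\
&=\E_c\left[Y_t(z)\right].
\end{aligned}
\end{equation}
The first equality holds because $S$ takes finitely many values, so Assumption~\ref{ass:cont} makes each of the three expectations in the last expression for $m(r)$ continuous at $c$. For the second, condition on $S$, which fixes $w$. The path $S$ always agrees with $z$ in period 1, and agrees with it through period $t$ whenever $w\ne0$, so Assumption~\ref{ass:noant} applies to both terms. For the third, the two sides differ by $\E_c[(w-1)(Y_t(z)-Y_1(z))]$. By Assumption~\ref{ass:ct}, this is a constant times $\E_c[w-1]=0$. Subtracting the case $d=0$ from the case $d=1$ completes the proof. \hfill$\square$

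\subsection*{Proposition \ref{prop:clt}}

Until the last step, I work to the right of the cutoff and drop the subscript $+$. The same bounds hold on the left, because reflecting $X$ only multiplies $L$, $C$, $F$, and each $\mu_A$ by $(-1)^\nu$. Write $x_n\asymp_p y_n$ when both $x_n/y_n$ and $y_n/x_n$ are $O_p(1)$. Set
\[
e_n\equiv h^{p+1-\nu},\qquad v_n\equiv\frac{e_n}{\sqrt{nh^{2p+3}}},\qquad u_n\equiv\frac{e_n}{\sqrt{nb^{2p+3}}},\qquad s_n\equiv\max\{u_n,v_n\}.
\]
The bandwidth conditions give
\begin{equation}\label{eq:rates}
e_n+v_n\to0,\qquad e_n(h+b^{q-p})=o(s_n).
\end{equation}

\paragraph{Step 1: Weights.}
Let $TA=\sum_iT_iA_i$ be the coefficient on $X^j$ in either regression, with bandwidth $a\in\{h,b\}$, and let $\|T\|^2\equiv\sum_iT_i^2$. If $\phi(x)=(1,x,\dots)'$ is the vector of regressors, indexed from zero, then
\[
T_i=\frac{k(X_i/a)}{na^{j+1}}\left[\Gamma^{-1}\phi(X_i/a)\right]_j,\qquad
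\Gamma\equiv\frac1{na}\sum_ik(X_i/a)\,\phi(X_i/a)\phi(X_i/a)'.
\]
Since $f$ is bounded near $c$, the window $0\le X\le\kappa a$ has probability $O(a)$. It thus contains $O_p(na)$ observations, and Chebyshev's inequality gives, for each integer $l\ge0$,
\begin{equation}\label{eq:moments}
\frac1{na}\sum_ik(X_i/a)(X_i/a)^l=\int_0^\kappa k(x)x^lf(c+ax)\,dx+o_p(1).
\end{equation}
The matrix $\int k\phi\phi'$ is positive definite and $f$ is bounded below. Hence $\Gamma$ is invertible with probability tending to one, and $\Gamma^{-1}=O_p(1)$. It follows that
\begin{equation}\label{eq:weights}
\max_i|T_i|=O_p\Bigl(\frac1{na^{j+1}}\Bigr),\qquad
\sum_i|T_iX_i^l|=O_p(a^{l-j}),\qquad
\|T\|\asymp_p\frac1{\sqrt{na^{2j+1}}}.
\end{equation}
The upper bounds come from counting the observations in the window. The lower bound holds because least squares reproduces its regressors, so that by the Cauchy--Schwarz inequality
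\begin{equation}\label{eq:cs}
1=TX^j\le\|T\|\Bigl(\sum_{0\le X_i\le\kappa a}X_i^{2j}\Bigr)^{1/2}=\|T\|\,O_p\bigl(\sqrt{na^{2j+1}}\bigr).
\end{equation}

Next, let $Q$ be the residual from projecting $x^{p+1}$ on the polynomials of degree at most $p$ under the measure $k(x)\,dx$. Since $h\to0$, \eqref{eq:moments} implies $LX^{p+1}/e_n\stackrel{p}{\to}-Q^{(\nu)}(0)$. The polynomial $Q$ changes sign $p+1$ times in $(0,\kappa)$. Otherwise, the monic polynomial with simple roots at its sign changes would have degree at most $p$ and would not be orthogonal to $Q$. All roots of $Q$ are therefore positive, so none of its coefficients vanishes and $|LX^{p+1}|\asymp_p e_n$. With \eqref{eq:weights}, this yields
\begin{equation}\label{eq:norms}
\|L\|\asymp_p v_n,\qquad\|C\|\asymp_p u_n,\qquad
\max_i|F_i|=O_p\Bigl(\frac{v_n}{\sqrt{nh}}+\frac{u_n}{\sqrt{nb}}\Bigr)=o_p(s_n).
\end{equation}

\paragraph{Step 2: Variance.}
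Let $\sigma^2(r)$ be the variance of $U$ given $R=r$, and let $\|T\|_\sigma^2\equiv\sum_iT_i^2\sigma^2(R_i)$. By parts (b) and (d) of Assumption~\ref{ass:moments}, $\sigma^2$ is bounded on $(c,c+\kappa_0)$ and bounded away from zero near $c$. Thus $\|T\|_\sigma=O(\|T\|)$, and the two have the same order when the window of $T$ shrinks. I claim that
\begin{equation}\label{eq:variance}
\|F\|_\sigma\asymp_p s_n.
\end{equation}
The upper bound follows from \eqref{eq:norms}. For the lower bound, it suffices to consider subsequences along which $h/b$ has a limit in $[0,\infty]$. Note that $u_n/v_n=(h/b)^{p+3/2}$.
\begin{itemize}
\item If the limit is zero, then $u_n=o(v_n)$, and $\|F\|_\sigma\ge\|L\|_\sigma-\|C\|_\sigma\asymp_p v_n$.
\item If it is infinite, then $b\to0$ and $v_n=o(u_n)$, and $\|F\|_\sigma\ge\|C\|_\sigma-\|L\|_\sigma\asymp_p u_n$.
\item Otherwise, $s_n=O(v_n)$ and the window of $F$ has width $O(h)$. Since $MX^\nu=0$, we have $FX^\nu=\nu!$. Applying the argument in \eqref{eq:cs} to $F/\nu!$ gives $v_n/\|F\|=O_p(1)$.
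\end{itemize}

\paragraph{Step 3: Bias.}
Let $A$ be a fixed linear combination of $Y$, $W$, and $D$. For $l\le q$, the function $\E[A\mid X=x]$ differs from its degree-$l$ Taylor polynomial at $0+$ by $O(x^{l+1})$, uniformly on $(0,\kappa_0)$. This follows from Assumption~\ref{ass:moments}(c) near zero and from boundedness elsewhere. Let $\alpha$ be the Taylor coefficient on $x^{p+1}$. Taking $l=p+1$ for $L$ and $l=q$ for $M$, polynomial reproduction and \eqref{eq:weights} give
\[
\E[LA\mid\bR]=\mu_A+\alpha\,LX^{p+1}+O_p(e_nh),\qquad \E[MA\mid\bR]=\alpha+O_p(b^{q-p}).
\]
The terms in $\alpha$ cancel in $F=L-(LX^{p+1})M$. By \eqref{eq:rates},
\begin{equation}\label{eq:bias}
\E[FA\mid\bR]=\mu_A+o_p(s_n).
\end{equation}
Chebyshev's inequality and \eqref{eq:norms} then imply
\begin{equation}\label{eq:orders}
LA-\mu_A=O_p(e_n+v_n),\qquad CA=O_p(e_n+u_n),\qquad FA-\mu_A=O_p(s_n).
\end{equation}

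\paragraph{Step 4: The Ratio.}
Let $Z\equiv W-\eta D$, so that $\mu_Z=0$ and $U=Y+Z/\mu_D$. Substituting $W=Z+\eta D$ in \eqref{eq:estimator} gives the exact identity
\begin{equation}\label{eq:identity}
\widehat\theta_+-\theta_+=(FU-\mu_U)+FZ\Bigl(\frac1{LD}-\frac1{\mu_D}\Bigr)+\frac{(LZ)(CD)}{(LD)^2}.
\end{equation}
By \eqref{eq:orders}, $LD\stackrel{p}{\to}\mu_D\ne0$ and $FZ=O_p(s_n)$, so the second term is $o_p(s_n)$. The third is of order
\[
(e_n+v_n)(e_n+u_n)=e_n^2+e_nv_n+(e_n+v_n)u_n=o(s_n),
\]
by \eqref{eq:rates} and the fact that $e_n\le h$ for large $n$.

\paragraph{Step 5: The Normal Limit.}
Let $\xi_i\equiv\pm F_{\pm,i}\,(U_{\pm,i}-\E[U_{\pm,i}\mid R_i])$, with the sign given by the side on which observation $i$ lies. Applying \eqref{eq:bias} and \eqref{eq:identity} on both sides,
\[
\widehat\theta^{\bc}-\theta=\sum_i\xi_i+o_p(s_n).
\]
Given $\bR$, the $\xi_i$ are independent and centered, with total variance $V^{\bc}\asymp_p s_n^2$ by \eqref{eq:variance}. The Berry--Esseen inequality for independent, centered summands \citep[Section~XVI.5]{feller} states that
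\[
\sup_x\Bigl|\Prob\Bigl(\sum_i\xi_i\le x\sqrt{V^{\bc}}\Bigm|\bR\Bigr)-\Phi(x)\Bigr|
\le\frac{6\sum_i\E[\,|\xi_i|^3\mid\bR]}{(V^{\bc})^{3/2}},
\]
where $\Phi$ is the standard normal distribution function. By Assumption~\ref{ass:moments}(b), the numerator is at most a constant times $\sum_\pm\|F_\pm\|^2\max_i|F_{\pm,i}|$, which is $o_p(s_n^3)$ by \eqref{eq:norms}. Bounded convergence removes the conditioning on $\bR$, and Slutsky's theorem completes the proof. \hfill$\square$

\end{document}
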